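# ROBUST MIMO COGNITIVE RADIO PRICING WITH MEASURED INTERFERENCE: SECOND-ORDER ACCURACY AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust pricing designs for MIMO cognitive radio, the secondary users pay for their worst-case interference, but the primary users observe only the true interference. We ask what the price update achieves when it is driven by this observation. Suppose that the channels are fixed and lie in uncertainty regions of radius $\varepsilon$, and that the secondary game is strongly monotone and reaches equilibrium between updates. With a small constant stepsize, the true interference constraints and their complementarity conditions then hold at iteration $n$ up to $O(1/n+\varepsilon^2)$. The exponent two is optimal: in a network with three primary users, the prices never converge and a limit is exceeded by $\Omega(\varepsilon^2)$ infinitely often. A leaky update restores convergence and eventual feasibility, with an unused margin of $O(\varepsilon^2)$. Finally, consider sparse single-antenna networks with non-interfering secondary links and relative gain uncertainty $\delta\le1/2$. Unless P = PPAD, the smallest margin that polynomial-time pricing can guarantee for them is of order $\min\{\delta,(1+1/\mathrm{SNR})\delta^2\}$.

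***Index Terms***— Cognitive Radio, Interference Pricing, Measurement Feedback, PPAD, Variational Inequalities.

## 1. INTRODUCTION

Pricing lets the primary users (PUs) of a cognitive radio system limit the aggregate interference of the secondary users (SUs) without central control. Yang, Song, Scutari, and Palomar [1], [2] made this mechanism robust to channel uncertainty by charging each SU for its worst-case interference. Their price update converges if the PUs know that worst-case value. As they point out, a PU can measure only the interference that it receives, and they have no convergence guarantee for the update that uses it.

The analyses known to us treat this discrepancy as an external error, as in [1, Prop. 7] and in the work on imperfect pricing and noisy feedback [3], [4]. For uncertainty radius $\varepsilon$, the neighborhood in [1, Prop. 7] controls the interference to order $\sqrt\varepsilon$. An argument that uses only the size of the error cannot go below order $\varepsilon$. Structured mismatch has been studied in congestion control [5], in feedback optimization under strong monotonicity of the closed loop [6], and in primal-dual methods with a mismatched adjoint [7], [8]. The closest result is due to Lorenz and Schneppe [7, Thm. 3.2]. They prove linear convergence when the product of the primal and dual strong convexity moduli exceeds twice the squared mismatch. For hard interference limits the dual modulus is zero, so this condition never holds.

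In this paper, we determine how accurately prices can fill the true interference limits when the SUs pay for the worst case. For fixed channels and strongly monotone MIMO games, the unmodified measured update with a small constant stepsize has residual $O(1/n+\varepsilon^2)$ at every iteration (Theorem 4). No rank condition on the constraints is needed. The term $\varepsilon^2$ cannot be removed, even by nonsummable diminishing stepsizes (Theorem 5). A leak in the update gives linear convergence to feasible prices with the same order of accuracy (Theorem 6). For a class of sparse single-antenna networks, we then locate the accuracy at which pricing becomes PPAD-hard (Theorem 7 and Corollary 8). The threshold is determined up to absolute constants at every SNR when the relative uncertainty is at most $1/2$, and exactly in the low-SNR limit.

The main difficulty is that the measured interference is not a monotone function of the prices, and the game need not have a potential. We use a time-weighted energy estimate, in the spirit of Brezis's estimate for gradient flows [9], on windows of length of order $\varepsilon^{-2}$. The leak is standard dual regularization [10], and the reason that a leak of order $\varepsilon^2$ suffices is the one underlying [7]. The nonconvergent example follows the cyclic pattern of Scarf [11] and of May and Leonard [12]. Using PPAD to rule out fast price adjustment follows [13], and our reduction starts from Pure-Circuit [14]. All proofs are in the Appendix.

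## 2. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1], with $K$ PUs and $Q$ SUs. SU $q$ has $N_q$ transmit antennas and chooses a covariance matrix in $\mathcal X_q=\{X_q\succeq0:\operatorname{tr}X_q\le P_q\}$. Its rate, in nats, is

$$R_q(X)=\log\det\big(\mathrm{Id}+H_{qq}^HC_q^{-1}H_{qq}X_q\big),\qquad C_q=R_{n_q}+\sum_{r\ne q}H_{qr}X_rH_{qr}^H,$$

where $R_{n_q}\succ0$. On $\mathcal X=\prod_q\mathcal X_q$ we use the real trace inner product and its norm. Vector norms are Euclidean.

The true channel $G_{kq}$ from SU $q$ to PU $k$ is fixed. It belongs to a compact set $\mathcal U_{kq}$, which is contained in a Frobenius ball of radius $\varepsilon$ about an estimate $\hat G_{kq}$. The worst-case and the true interference at PU $k$ are

$$\Phi_k(X)=\sum_q\max_{G\in\mathcal U_{kq}}\operatorname{tr}(GX_qG^H),\qquad \Psi_k(X)=\sum_q\operatorname{tr}(G_{kq}X_qG_{kq}^H).$$

The interference limits are $I=(I_k)_k>0$. Given prices $\mu\ge0$, SU $q$ maximizes $R_q(X)-\mu^T\Phi(X)$ over $X_q\in\mathcal X_q$.

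Let $F=(-\nabla_{X_q}R_q)_q$, and let $L$ be a Lipschitz constant of $F$ on $\mathcal X$. We assume throughout that, for some $c>0$,

$$\langle F(X)-F(Y),X-Y\rangle\ge c\|X-Y\|^2\qquad\forall X,Y\in\mathcal X.\tag{1}$$

Like the convergence conditions of [1], this asks for weak interference among the SUs. It holds when each $H_{qq}$ has full column rank and the cross-channels are small enough. The priced game then has a unique Nash equilibrium (NE) $X=X(\mu)$, characterized by

$$\langle F(X),Y-X\rangle+\mu^T(\Phi(Y)-\Phi(X))\ge0\qquad\forall Y\in\mathcal X.\tag{2}$$

**Design goal.** The robust design of [1] makes $\mu$ complementary to $I-\Phi$. PUs that rely on measurements aim instead at complementarity with $I-\Psi$.

**Definition 1.** *A price $\mu\ge0$ is $\eta$-clearing if, for every $k$,*

$$\Psi_k(X(\mu))\le I_k,\qquad\text{and}\qquad \mu_k>0\ \Rightarrow\ \Psi_k(X(\mu))\ge(1-\eta)I_k.$$

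Thus all PUs are protected, and a PU that charges leaves at most a fraction $\eta$ of its limit unused. The robust design can leave a margin of first order. For one scalar link with $G=\hat G=1$ and an active constraint, it gives $\Psi=I/(1+\varepsilon)^2$.

**Scalar networks.** Our lower bounds use single antennas, no interference among the SUs, and rates $R_q=\log(1+p_q/\sigma)$ with $p_q\in[0,2]$. We call these *scalar networks*. Their SNR is $2/\sigma$, and (1) holds with $c=(2+\sigma)^{-2}$. Writing $g_{kq}$ and $\bar g_{kq}$ for the true and worst-case power gains, the NE is

$$p_q=\min\{2,[1/\pi_q-\sigma]^+\},\qquad \pi_q=\sum_k\bar g_{kq}\mu_k,\tag{3}$$

with $1/0=\infty$. Every pair $0\le g\le\bar g$ can occur, even with an exact estimate: take $G=\hat G=\sqrt g$ and radius $\sqrt{\bar g}-\sqrt g$.

## 3. SECOND-ORDER PERTURBATION BOUNDS

Let $b>0$ be a common Lipschitz constant of $\Phi$ and $\Psi$. Let $\ell\le2b$ be the least Lipschitz constant of $\Phi-\Psi$, and set

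$$\tau=\ell^2/c.$$

If $\|G\|_F\le h$ on all the uncertainty regions, we may take $b=h^2\sqrt{KQ}$. The $(k,q)$ term of $\Phi-\Psi$ is a maximum of linear functions with coefficients $G^HG-G_{kq}^HG_{kq}$, whose norms are at most $4h\varepsilon$. Hence

$$\tau\le16h^2KQ\,\varepsilon^2/c.\tag{4}$$

The next result shows why clearing matters: it certifies a nearly optimal use of the true channels.

**Proposition 2.** *Let $\mu\ge0$ and $X=X(\mu)$. For every $Y\in\mathcal X$ with $\Psi(Y)\le I$,*

$$\sum_q\big[R_q(Y_q,X_{-q})-R_q(X)\big]\le\mu^T(I-\Psi(X))+\frac\tau2\|\mu\|^2.$$

In particular, if the SUs do not interfere with each other, bounded $O(\varepsilon^2)$-clearing prices give a sum-rate within $O(\varepsilon^2)$ of the optimum under perfect channel knowledge.

The measured price update is the map

$$T(\mu)=\big[\mu+\gamma(\Psi(X(\mu))-I)\big]^+.$$

To bound its iterates, fix $B>0$ such that

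$$\sum_{q:\,G_{kq}\ne0}\langle\nabla_{X_q}R_q(X),X_q\rangle\le B\qquad\text{for all $k$ and all $X\in\mathcal X$.}$$

Each summand equals $\operatorname{tr}((C_q+W)^{-1}W)$ with $W=H_{qq}X_qH_{qq}^H$. It is at most $\operatorname{rank}W$, so $B=\sum_qN_q$ is always admissible.

**Lemma 3.** *Let $0<\gamma\le c/(4b^2)$. For $\mu,\mu'\ge0$ with equilibria $X,X'$:*

*(a) $\|X-X'\|\le(b/c)\|\mu-\mu'\|$;*

*(b) $\|T(\mu)-T(\mu')\|^2+\frac{\gamma c}2\|X-X'\|^2\le(1+\gamma\tau)\|\mu-\mu'\|^2$;*

*(c) $\mu_k\Psi_k(X)\le B$ for all $k$.*

*Moreover, given $\mu^0\ge0$, let $m_k=\max\{\mu^0_k,\ B/I_k+\gamma\max_{\mathcal X}\Psi_k\}$. Then $T$ maps the box $\prod_k[0,m_k]$ into itself and has a fixed point there.*

We write $D=\|m\|$ for the diameter of this box. Since $\Psi_k\le h^2\sum_qP_q$, it is bounded independently of $\varepsilon$.

## 4. THE PROJECTION ALGORITHM WITH MEASURED INTERFERENCE

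We first study the scheme of [1, Algorithm 2] in the form that the PUs can implement [1, Eq. (14)].

> **Algorithm 1: Measured Price Update**
>
> **Data:** $\mu^0\ge0$ and $\gamma>0$. For $n=0,1,\dots$:
>
> **S.1:** The SUs reach the NE $X(\mu^n)$.
>
> **S.2:** The PUs measure their interference and announce $\mu^{n+1}=T(\mu^n)$.

We assess a price by the natural residual

$$r(\mu)=\frac{\|T(\mu)-\mu\|}{\gamma}=\big\|\min\{\mu/\gamma,\ I-\Psi(X(\mu))\}\big\|,$$

where the minimum is componentwise. It vanishes exactly at $0$-clearing prices. It bounds the excess interference at every PU, and the unused margin at every PU whose next price is positive.

**Theorem 4.** *Suppose that (1) holds and $0<\gamma\le c/(4b^2)$. Then Algorithm 1 satisfies, for every $n\ge1$,*

$$r(\mu^n)\le\frac{50LD}{c}\max\Big\{\frac1{\gamma n},\ 2\tau\Big\}.\tag{5}$$

**On the accuracy.** By (4), the right-hand side is $O(1/n+\varepsilon^2)$. The bound concerns each iterate, so it controls the instantaneous interference. We also have $\mu^T(I-\Psi)\le(D+\gamma\|I\|)\,r(\mu)$ on the box. The rate gap in Proposition 2 is therefore $O(1/n+\varepsilon^2)$ as well.

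The term $\varepsilon^2$ cannot be improved. Consider the scalar network with $K=Q=3$, $\sigma=1$, $I_k=3$, and

$$g_{kq}=1+\alpha\,\mathbb 1[k=q],\qquad \bar g_{kq}=g_{kq}+4\alpha\,\mathbb 1[k=q+1],\tag{6}$$

where indices are taken modulo 3. Its radii are at most $\varepsilon=2\alpha$.

**Theorem 5.** *Let $0<\alpha\le1/100$. Run Algorithm 1 on (6) with any stepsizes $\gamma_n\in(0,1/120]$ such that $\sum_n\gamma_n=\infty$. Suppose that the initial prices are not all equal and that their sum lies in $[0.4,0.6]$. Then the prices do not converge, and*

$$\max_k\big(\Psi_k(X(\mu^n))-I_k\big)>\varepsilon^2/80\qquad\text{for infinitely many }n.$$

The constants $c,L,b,D$ of this family can be chosen independently of $\alpha$, so (5) has the optimal order in $\varepsilon$. The failure occurs for arbitrarily small radii, with exact channel estimates and with no interference among the SUs.

## 5. A CONVERGENT DISTRIBUTED ALGORITHM

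The oscillation can be removed without losing the order of accuracy. Each PU lowers its target slightly and discounts its price. Let $I_{\min}=\min_kI_k$.

> **Algorithm 2: Measured Price Update with a Leak**
>
> **Data:** $\mu^0\ge0$, $\gamma>0$, $\eta\in(0,1)$, and $\omega=\eta I_{\min}^2/(3B)$. For $n=0,1,\dots$:
>
> **S.1:** The SUs reach the NE $X(\mu^n)$.
>
> **S.2:** Each PU $k$ announces
> $$\mu_k^{n+1}=\frac{\big[\mu^n_k+\gamma\big(\Psi_k(X(\mu^n))-(1-2\eta/3)I_k\big)\big]^+}{1+\gamma\omega}.$$

**Theorem 6.** *Suppose that (1) holds, $0<\gamma\le c/(4b^2)$, and $\eta\ge3B\tau/I_{\min}^2$. Then the update of Algorithm 2 is a contraction with modulus $(1+\gamma\omega)^{-1/2}$. The price $\mu^{n+1}$ is $\eta$-clearing whenever*

$$(1+\gamma\omega)^{-n/2}\|\mu^1-\mu^0\|\le\gamma\eta I_{\min}/4.$$

**Implementation issues.** Each PU needs only its own aggregate measurement and the common parameters. By (4), an admissible $\eta=O(\varepsilon^2)$ can be chosen for small $\varepsilon$ without knowing the true SU-to-PU channels. The limits may be exceeded during the initial transient, after which they hold at every iteration.

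## 6. COMPLEXITY OF CLEARING THE MEASURED INTERFERENCE

We now ask whether some other price rule can do better. Fix rational numbers $\delta,\eta\in(0,1)$ and $\sigma>0$. An instance of CLEARING$(\delta,\sigma,\eta)$ is a scalar network of any size with $I_k=1$. Its gain matrices are rational, have at most six nonzero entries in each row and column, and satisfy

$$0\le(1-\delta)\bar g_{kq}\le g_{kq}\le\bar g_{kq}\le1.$$

Given both matrices, the task is to find a rational $\eta$-clearing price. One always exists: take a fixed point of $T$ for the limits $1-\eta/2$ and round it finely, keeping its zero entries. The parameter $\delta$ plays the role of a relative uncertainty radius. The robust prices of [1] are $\delta$-clearing.

**Theorem 7.** *Let $\theta=1-\delta$.*

*(a) CLEARING$(\delta,\sigma,\eta)$ is solvable in polynomial time if $\eta>\delta$ or $\eta\ge2600(1+\sigma)\delta^2$.*

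*(b) It is PPAD-hard if, for some rational $\lambda\in(0,\theta/20]$,*

$$\eta<\min\Big\{(1-4\lambda)\delta,\ \frac{\lambda\theta^3}{63}(1+\sigma)\delta^2\Big\}.\tag{7}$$

Taking $\lambda=1/40$ gives the first statement below. Taking $\lambda$ small and then $\sigma$ large gives the second.

**Corollary 8.** *(a) Let $\delta\le1/2$ and $\eta^*=\min\{\delta,(1+\sigma)\delta^2\}$. The problem is solvable in polynomial time for $\eta\ge2600\,\eta^*$ and is PPAD-hard for $\eta\le\eta^*/21000$.*

*(b) Let $\delta\in(0,1)$. If $\eta>\delta$, the problem is solvable in polynomial time at every SNR. If $\eta<\delta$, it is PPAD-hard at every sufficiently low SNR.*

**On the threshold.** Assume that P $\ne$ PPAD. At a fixed SNR, measurements reduce the guaranteed margin from order $\delta$ to order $\delta^2$, and no polynomial-time rule attains a smaller order. As the SNR tends to zero, even the constant in the robust margin $\delta$ is optimal. The lower bound covers centralized rules with memory, and rules that are given the true channels. It concerns the choice of prices under the worst-case charges of [1], and says nothing about mechanisms that change what the SUs pay for. The constants in part (a) have not been optimized.

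## 7. CONCLUSIONS

We have studied robust interference pricing when the PUs update their prices from exact measurements of the true interference. For fixed channels and strongly monotone games, the standard update need not converge, but its residual falls to second order in the uncertainty radius. A leak gives convergence and eventual protection of the PUs at the same order. In sparse scalar networks, a higher order of accuracy is PPAD-hard to obtain. The lower bounds use PUs with closely matched channels, and we make no claim that typical networks oscillate.

## APPENDIX: PROOFS

### A. Proof of Proposition 2

By (1), each $R_q$ is $c$-strongly concave in $X_q$. Together with (2), this bounds the left-hand side by

$$\mu^T(\Phi(Y)-\Phi(X))-\tfrac c2\|Y-X\|^2\le\mu^T(I-\Psi(X))+\ell\|\mu\|\|Y-X\|-\tfrac c2\|Y-X\|^2.$$

The last two terms sum to at most $\tau\|\mu\|^2/2$. ∎

### B. Proof of Lemma 3

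Let $\Delta$ denote the difference between the values at $\mu$ and at $\mu'$. Adding the two instances of (2) gives $c\|\Delta X\|^2\le-\Delta\mu^T\Delta\Phi$, which proves (a). It also gives

$$2\Delta\mu^T\Delta\Psi\le-2c\|\Delta X\|^2+2\ell\|\Delta\mu\|\|\Delta X\|\le-c\|\Delta X\|^2+\tau\|\Delta\mu\|^2.$$

Now expand $\|\Delta\mu+\gamma\Delta\Psi\|^2$ and use $\gamma^2\|\Delta\Psi\|^2\le\frac{\gamma c}4\|\Delta X\|^2$. Since the projection is nonexpansive, (b) follows.

In (2), let $Y$ be $X$ with its $q$th block replaced by zero. This shows that the total charge of SU $q$ is at most $\langle\nabla_{X_q}R_q,X_q\rangle$. That charge is at least $\mu_k\operatorname{tr}(G_{kq}X_qG_{kq}^H)$. Summing over the $q$ with $G_{kq}\ne0$ proves (c).

By (c), a price $\mu_k\ge B/I_k$ does not increase under $T$. A smaller price increases by at most $\gamma\max\Psi_k$. Hence the box is invariant, and Brouwer's theorem gives a fixed point. ∎

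### C. Proof of Theorem 4

Let $\mu^*$ be a fixed point in the box, and write $X^*=X(\mu^*)$ and $X^n=X(\mu^n)$. Put $z^n=I-\Psi(X^n)$ and $z^*=I-\Psi(X^*)$. Then $z^*\ge0$ and $(\mu^*)^Tz^*=0$. Define

$$a_n=\|\mu^n-\mu^*\|\le D,\quad d_n=\|\mu^{n+1}-\mu^n\|,\quad u_n=\|X^n-X^*\|,\quad v_n=\|X^{n+1}-X^n\|.$$

Fix an integer $N\ge1$ with $N\gamma\tau\le1$. All sums run over $0\le n<N$. Let $S=\sum(n+1)d_n^2$.

*Step 1: two consequences of Lemma 3(b).* Apply it to the pair $(\mu^n,\mu^*)$ and sum over $n$:

$$\gamma c\sum u_n^2\le2(1+N\gamma\tau)D^2\le4D^2.\tag{8}$$

For the pair $(\mu^{n+1},\mu^n)$ it reads $d_{n+1}^2+\frac{\gamma c}2v_n^2\le(1+\gamma\tau)d_n^2$. Multiply by $(n+1)^2$ and sum. Since $(n+1)^2(1+\gamma\tau)-n^2\le3(n+1)$, we obtain

$$N^2d_N^2+\frac{\gamma c}2\sum(n+1)^2v_n^2\le3S.\tag{9}$$

*Step 2: an energy function.* Let $J=z^*+\Phi(X^*)$. The definition of $\ell$ gives

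$$\|J-\Phi(X^n)-z^n\|\le\ell u_n.\tag{10}$$

Define

$$V_n=\langle F(X^*),X^*-X^n\rangle+(\mu^n)^T(J-\Phi(X^n)).$$

By (2) at $\mu^n$ with $Y=X^*$,

$$V_n\ge\langle F(X^n)-F(X^*),X^n-X^*\rangle+(\mu^n)^Tz^*\ge0.$$

By (2) at $\mu^*$ with $Y=X^n$, the first term of $V_n$ is at most $(\mu^*)^T(\Phi(X^n)-J)$. With (10), this yields

$$V_n\le(\mu^n-\mu^*)^Tz^n+\ell Du_n.\tag{11}$$

The increment of the energy is

$$V_{n+1}-V_n=\langle F(X^*),X^n-X^{n+1}\rangle+(\mu^n)^T(\Phi(X^n)-\Phi(X^{n+1}))+(\mu^{n+1}-\mu^n)^T(J-\Phi(X^{n+1})).$$

By (2) at $\mu^n$ with $Y=X^{n+1}$, the first two terms sum to at most $\langle F(X^n)-F(X^*),X^{n+1}-X^n\rangle\le Lu_nv_n$. By (10), the third is at most $(\mu^{n+1}-\mu^n)^Tz^n+\ell d_nu_n+bd_nv_n$. Lemma 3(a) gives $bd_nv_n\le d_n^2/(4\gamma)$. Setting $e_n=u_n(Lv_n+\ell d_n)$, we get

$$V_{n+1}\le V_n+(\mu^{n+1}-\mu^n)^Tz^n+\frac{d_n^2}{4\gamma}+e_n.\tag{12}$$

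*Step 3: the weighted sum.* Since $\mu^{n+1}=[\mu^n-\gamma z^n]^+$, every $\nu\ge0$ satisfies

$$2\gamma(\mu^{n+1}-\nu)^Tz^n\le\|\mu^n-\nu\|^2-\|\mu^{n+1}-\nu\|^2-d_n^2.$$

Use this in (12), first with $\nu=\mu^n$, and then with $\nu=\mu^*$ after inserting (11):

$$V_{n+1}-V_n+\frac{d_n^2}{4\gamma}\le e_n,\qquad V_{n+1}+\frac{d_n^2}{4\gamma}\le\frac{a_n^2-a_{n+1}^2}{2\gamma}+\ell Du_n+e_n.$$

Add $n$ times the first inequality to the second, and sum. The energy terms telescope to $NV_N\ge0$, so

$$\frac S4\le\frac{D^2}2+\gamma\ell D\sum u_n+\gamma L\sum(n+1)u_nv_n+\gamma\ell\sum(n+1)u_nd_n.$$

Let $\kappa=L/c\ge1$. By Cauchy–Schwarz, (8), (9), and $N\gamma\tau\le1$, the last three terms are at most $2D^2$, $2\sqrt6\,\kappa D\sqrt S$, and $2D\sqrt S$. Hence $S\le10D^2+27.6\,\kappa D\sqrt S$, which implies $\sqrt S\le28\kappa D$. By (9),

$$r(\mu^N)=\frac{d_N}\gamma\le\frac{50\kappa D}{\gamma N}.$$

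*Step 4: moving the window.* The same argument applies starting from any iterate, because all iterates lie in the box. Note that $\gamma\tau\le1$, since $\ell\le2b$. Given $n\ge1$, start from $\mu^{n-N}$ with $N=\min\{n,\lfloor1/(\gamma\tau)\rfloor\}$, or with $N=n$ if $\tau=0$. Then $1/(\gamma N)\le\max\{1/(\gamma n),2\tau\}$, which proves (5). ∎

### D. Proof of Theorem 5

Let $s=\sum_k\mu_k$. A superscript $+$ on $s$, $w$, or $\mu_k$ denotes the next iterate. We have

$$\pi_q=s+\alpha(\mu_q+4\mu_{q+1})\in[s,1.04s],\qquad \Psi_k=\sum_qp_q+\alpha p_k.$$

*Step 1: $s$ stays in $[0.4,0.6]$.* In this range $\pi_q\in[0.4,0.624]$, so $p_q=1/\pi_q-1$ and $|\Psi_k-3|\le2$. In one step, each price moves by at most $1/60$, and $s$ by at most $0.05$. If $s\le0.45$, then all $\Psi_k>3$ and $s$ increases. If $s\ge0.55$, then all $\Psi_k<3$ and $s$ does not increase. This proves the claim.

*Step 2: the prices are repelled from the diagonal.* Put $w=\mu-(s/3)\mathbf 1$, $t_q=w_q+4w_{q+1}$, and $\bar\pi=(1+5\alpha/3)s$, so that $\pi_q=\bar\pi+\alpha t_q$. Since $\sum_qw_q=0$, we have $\sum_qw_qw_{q+1}=-\|w\|^2/2$. Therefore

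$$w^Tt=-\|w\|^2,\qquad\|t\|^2=13\|w\|^2.$$

Using $|\bar\pi/\pi_q-1|\le0.04$ and $\bar\pi^{-2}\ge2.5$,

$$w^Tp=-\frac\alpha{\bar\pi^2}\sum_qw_qt_q\frac{\bar\pi}{\pi_q}\ge2.5\alpha(1-0.04\sqrt{13})\|w\|^2\ge2\alpha\|w\|^2.$$

Suppose that $\|w\|\le0.13$. Then $\mu_k\ge s/3-\sqrt{2/3}\,\|w\|>1/60$, so the projection in the update is inactive. Thus $w^+-w$ is the zero-sum part of $\gamma_n\alpha p$, and

$$\|w^+\|^2\ge(1+4\gamma_n\alpha^2)\|w\|^2.$$

In all cases $\|w^+-w\|\le\sqrt3/60<0.03$. Initially $w\ne0$, and $\sum\gamma_n=\infty$. It follows that $\|w\|\ge0.1$ for all large $n$.

*Step 3: violations recur.* Let $f_k=\max_j\Psi_j-\Psi_k$. Then $2.5\alpha^2(t_k-t_{\min})\le f_k\le\alpha$. A zero-sum vector $t\in\mathbb R^3$ satisfies $t_{\min}\le-\|t\|/\sqrt6$, and $\mu\ge0$ gives $\|w\|\le\sqrt{2/3}\,s$. Hence

$$\sum_k\mu_k(t_k-t_{\min})=-\|w\|^2-st_{\min}\ge\big(\sqrt{13/6}-\sqrt{2/3}\big)s\|w\|\ge0.65\,s\|w\|.$$

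So $\mu^Tf\ge0.16\,\alpha^2s$ for all large $n$.

Suppose that $\max_j\Psi_j-3\le\alpha^2/20$ for all large $n$. Both $\mu_k$ and $\gamma_nf_k$ lie in $[0,s]$, so

$$\mu_k^+\le\mu_k-\min\{\mu_k,\gamma_nf_k\}+\frac{\gamma_n\alpha^2}{20}\le\mu_k-\frac{\gamma_n\mu_kf_k}s+\frac{\gamma_n\alpha^2}{20}.$$

Summing over $k$ gives $s^+\le s-0.01\gamma_n\alpha^2$ for all large $n$, which contradicts Step 1. The excess interference therefore exceeds $\alpha^2/20=\varepsilon^2/80$ infinitely often.

If the prices converged, some $\Psi_k-3$ would have a positive limit. Then $\mu_k^n$ would tend to infinity, a contradiction. ∎

### E. Proof of Theorem 6

Lemma 3(b) holds for any vector of limits, and the hypothesis says that $\omega\ge\tau$. The update is therefore Lipschitz with constant $\sqrt{1+\gamma\tau}/(1+\gamma\omega)\le(1+\gamma\omega)^{-1/2}$. For $n$ as in the statement, $d_n=\|\mu^{n+1}-\mu^n\|\le\gamma\eta I_{\min}/4$.

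By Lemma 3(a), $\Psi$ changes by at most $d_n/(4\gamma)$ between iterations $n$ and $n+1$. Rearranging the update gives

$$\Psi_k(X(\mu^{n+1}))\le(1-2\eta/3)I_k+\omega\mu_k^{n+1}+\xi_k,\qquad|\xi_k|\le\frac{5d_n}{4\gamma}\le\frac{\eta I_k}3,$$

with equality in the first relation if $\mu_k^{n+1}>0$. In that case the interference is at least $(1-\eta)I_k$.

If the interference exceeded $I_k$, then $\mu_k^{n+1}>\eta I_k/(3\omega)\ge B/I_k$. This would contradict Lemma 3(c). ∎

### F. Proof of Theorem 7

**Part (a).** Take $b=6$, $c=(2+\sigma)^{-2}$, and $B=12/(2+\sigma)$. Since $\ell\le6\delta$,

$$3B\tau\le1296(2+\sigma)\delta^2\le2600(1+\sigma)\delta^2.$$

If $\eta$ is at least this last bound, run Algorithm 2 from $\mu^0=0$ with $\gamma=c/(4b^2)$. The parameters are fixed, so $O(1+\log K)$ iterations suffice. Each new price requires a bounded number of rational operations. Bit lengths thus grow by at most a constant factor per iteration and remain polynomial.

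If $\eta>\delta$, apply the same procedure with $g$ replaced by $\bar g$, so that $\tau=0$, and with tolerance $\eta-\delta$. Since $(1-\delta)\Phi\le\Psi\le\Phi$, the result is $\eta$-clearing for $g$.

**Part (b).** An instance of Pure-Circuit is a circuit, possibly with cycles, in which each node is the output of exactly one gate. The nodes of a gate are distinct. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.

- NOT: if the input is $0$ or $1$, the output is its negation.
- NOR: the output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- PURIFY, with one input and two outputs: at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Draw an edge from each input of a gate to each of its outputs. Finding a solution is PPAD-complete even when all in-degrees and out-degrees are at most two [14, Cor. 2.3].

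*Construction.* For each node $w$, create two PUs and two SUs, in each case labeled $w0$ and $w1$. Let $\beta=\theta/5$. Attach to each node a linear form in the prices of its inputs:

| Gate | Linear forms |
|---|---|
| NOT, $u\to w$ | $\Lambda_w=\mu_{u0}-\mu_{u1}$ |
| NOR, $u,v\to w$ | $\Lambda_w=\beta(\mu_{u0}+\mu_{v0})-\mu_{u1}-\mu_{v1}$ |
| PURIFY, $u\to v,w$ | $\Lambda_v=\mu_{u1}-\beta\mu_{u0}$ and $\Lambda_w=\beta\mu_{u1}-\mu_{u0}$ |

Split the coefficients into positive and negative parts, so that $\Lambda_w=\sum_k(a_{k,w0}-a_{k,w1})\mu_k$ with all $a_{k,wi}\in[0,1]$. The nonzero gains of SU $wi$ are:

| Receiver | True gain | Worst-case gain |
|---|---|---|
| PU $wi$ | $1$ | $1$ |
| the other PU of node $w$ | $\theta$ | $1$ |
| each PU $k$ of an input of $w$ | $\lambda\theta$ | $\lambda(\theta+\delta a_{k,wi})$ |

This is a valid instance of CLEARING. It satisfies

$$\pi_{w0}-\pi_{w1}=\lambda\delta\Lambda_w,\qquad\Psi_{w0}=p_{w0}+\theta p_{w1}+A_w,\qquad\Psi_{w1}=\theta p_{w0}+p_{w1}+A_w,\tag{13}$$

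where $A_w$ is the interference from the at most four SUs belonging to successors of $w$.

*Price levels.* Let $\mu$ be $\eta$-clearing, and put $s_w=\mu_{w0}+\mu_{w1}$ and $\rho=1/(1+\sigma)$. Feasibility gives $p_{wi}\le1$ for every SU. Hence $A_w\le4\lambda$ and, by (3), $\pi_{wi}\ge\rho$.

If $s_w>0$, then $p_{w0}+p_{w1}\ge1-\eta-4\lambda\ge4\theta/5$. For some $i$ we then have $p_{wi}\ge2\theta/5$, and so

$$s_w\le\pi_{wi}=\frac1{\sigma+p_{wi}}\le\frac{5\rho}{2\theta}.$$

The resulting bound on $s_w$ is trivial when $s_w=0$. Applying it to the inputs of $w$ gives $0\le\pi_{wi}-s_w\le5\lambda\rho/\theta\le\rho/4$. Consequently, for all $w$ and $i$,

$$\frac{3\rho}4\le s_w\le\frac{5\rho}{2\theta},\qquad\pi_{wi}\le\frac{3\rho}\theta.\tag{14}$$

*Decoding.* Give node $w$ the value $1$ if $\mu_{w0}=0$, the value $0$ if $\mu_{w1}=0$, and $\bot$ otherwise. This is well defined because $s_w>0$. Let $\zeta=\theta\rho/7$. We claim that $\Lambda_w\ge\zeta$ forces the value $1$, and that $\Lambda_w\le-\zeta$ forces the value $0$.

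By symmetry it suffices to treat $\Lambda_w\ge\zeta$. If $p_{w0}=0$, then (13) gives

$$\Psi_{w0}=\theta\Psi_{w1}+\delta A_w\le1-(1-4\lambda)\delta.$$

Otherwise both powers lie in $(0,1]$, since $\pi_{w1}<\pi_{w0}$. Then (3), (13), and (14) give

$$1-\Psi_{w0}\ge\Psi_{w1}-\Psi_{w0}=\frac{\lambda\delta^2\Lambda_w}{\pi_{w0}\pi_{w1}}\ge\frac{\lambda\theta^3}{63}(1+\sigma)\delta^2.$$

In both cases (7) yields $\Psi_{w0}<1-\eta$. Hence $\mu_{w0}=0$, as claimed.

*The gates.* By (14), every node $u$ satisfies $\zeta<\beta s_u\le\rho/2$.

- For NOT, the inputs $0$ and $1$ give $\Lambda_w=s_u$ and $\Lambda_w=-s_u$, respectively.
- For NOR, two zero inputs give $\Lambda_w=\beta(s_u+s_v)>\zeta$. If an input, say $u$, has value $1$, then $\Lambda_w\le\beta s_v-s_u\le-\rho/4<-\zeta$.
- For PURIFY, input $1$ makes both forms at least $\beta s_u$, and input $0$ makes both at most $-\beta s_u$. For any input, $\Lambda_v-\Lambda_w=(1-\beta)s_u\ge3\rho/5>2\zeta$. Thus $\Lambda_v\ge\zeta$ or $\Lambda_w\le-\zeta$, and at least one output is in $\{0,1\}$.

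Every $\eta$-clearing price therefore decodes to a solution of the circuit. Both the construction and the decoding take polynomial time. ∎
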